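\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\thom}{t_{\mathrm{hom}}}
\newcommand{\tinj}{t_{\mathrm{inj}}}

\title{On de Finetti's Theorem for Network Models:\\ A Proof by Counting Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of de Finetti's theorem for exchangeable random graphs, in both its finite and its infinite form. The proof rests on one estimate, for the chance that a random sample of nodes contains a repetition. Applied to one sample, the estimate is the finite theorem. Applied to two samples drawn from different ranges, it yields almost sure convergence to a random graph limit, from which the mixture representation and the description of the extremal distributions follow in a few lines. No compactness, weak convergence, martingale theory or graphon theory is used.
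\end{abstract}

\section{Introduction}

A random graph is exchangeable if its distribution does not depend on how the nodes are named. For network models this symmetry has strong consequences. When there are infinitely many nodes, the probability of seeing a given finite subgraph is the expected density of that subgraph in a random graph limit. Moreover, the models that are not mixtures of other exchangeable models are exactly those in which node-disjoint subgraphs occur independently.

\citet{LRS} prove an approximate representation of this kind for finite graphs, and deduce the infinite theorem from it. Their passage to the infinite case imports two results of \citet{DJ}: a criterion for weak convergence on the space of graph limits, and the bijection between graph limits and extremal distributions.

In this article we show that nothing has to be imported, because the estimate behind the finite theorem also proves the infinite one. Specifically: (1) we state that estimate for an arbitrary, not necessarily uniform, sample of nodes, and read off the finite theorem; (2) we apply it to two copies of a graph, sampled from the first $a$ and the first $b$ nodes, and conclude that homomorphism densities converge almost surely under every exchangeable distribution; (3) we deduce all the assertions of the infinite theorem from this convergence. The theorems are known, and our contribution is the proof. Its only analytic tools are the Cauchy--Schwarz inequality and the monotone and bounded convergence theorems.

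\medskip
\noindent{\bf Related Work.} The infinite theorem goes back to the theory of exchangeable arrays of \citet{Aldous} and \citet{Hoover}. We know of four other routes to it. \citet{DJ} use weak convergence and the method of moments. \citet{LS12} use graphons and a sampling theorem for the cut distance. \citet{Lauritzen} uses the integral representation of positive definite functions on semigroups. The shortest route observes that injective densities form a reverse martingale; see \citet{EW} and \citet[Section 5]{DJ}, and \citet{JLMSS} for a recent use of this device. We compare these routes with ours in Section~\ref{sec:compare}.

The ingredients of our argument are classical. The collision bound for uniform samples is in \citet{Freedman}, and is used for arrays and graphs by \citet{Matus} and \citet[Lemma 2.1]{LS06}. For exchangeable binary sequences, the idea of showing that relative frequencies are Cauchy in mean square goes back to \citet{Khintchine} and \citet{deFinetti}, and this is the closest ancestor of our proof. Passing to a sparse subsequence and filling the gaps by monotonicity is a standard way to prove strong laws; see, e.g., \citet{Etemadi}. \citet{LS12} also construct the random limit along a sparse subsequence. In the treatment of extremality, the variance argument is that of \citet[Theorem 5.5]{DJ} and \citet{LRS}, and conditioning on an invariant event is routine in ergodic theory. What we have not seen before is the derivation of the whole theorem for graphs from the collision bound alone, through inequality \eqref{eq:key} below.

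Section~\ref{sec:prob} recalls exchangeability and the M\"obius parameters. Section~\ref{sec:dens} defines the densities and proves the collision bound. Section~\ref{sec:main} contains the two de Finetti theorems.

\medskip
\noindent{\bf Notation.} We mostly follow \citet{LRS}. Let $\cL_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$, and $\cL_\infty$ the set of simple graphs on $\N=\{1,2,\dots\}$, with the product $\sigma$-field. The subgraph of $G$ induced by $[m]$ is $G[m]$, and $F\subseteq G$ means that every edge of $F$ is an edge of $G$. Let $\cI_m$ be the set of graphs without isolated nodes whose nodes lie in $[m]$, the empty graph included. The set $\cI=\bigcup_m\cI_m$ is countable. We write $F_1F_2$ for the union of node-disjoint copies of $F_1$ and $F_2$.

If $\varphi$ maps a set $S$ into the nodes of $G$, then $G^\varphi$ is the graph on $S$ in which $i$ and $j$ are adjacent exactly when $\varphi(i)$ and $\varphi(j)$ are adjacent in $G$. A permutation is finite if it moves finitely many points.

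\section{Exchangeable distributions and their M\"obius parameters}
\label{sec:prob}

\begin{definition}
Let $2\le n\le\infty$. A random graph $G$ in $\cL_n$, or its distribution, is {\bf exchangeable} if $G^\sigma\stackrel{d}{=}G$ for every finite permutation $\sigma$ of the nodes. The exchangeable distributions form a convex set $\cE_n$, whose extreme points are called {\bf extremal}.
\end{definition}

Any injection $f$ of $[m]$ into the nodes extends to a finite permutation $\sigma$, and then $G^f=G^\sigma[m]$. Hence, if $G$ is exchangeable,
\begin{equation}\label{eq:exch}
G^f\stackrel{d}{=}G[m]\qquad\text{for every injection $f$ of $[m]$ into the nodes of $G$.}
\end{equation}

The {\bf M\"obius parameters} of $G$ are the probabilities
\[
z(F)=\PP(F\subseteq G),
\]
where $F$ ranges over $\cI_n$, or over $\cI$ if $n=\infty$. Under exchangeability, $z(F)$ depends only on the isomorphism class of $F$. By inclusion and exclusion,
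\begin{equation}\label{eq:inversion}
\PP(G[m]=H)=\sum_{F\in\cI_m\colon H\subseteq F}(-1)^{|F\setminus H|}z(F),\qquad H\in\cL_m,
\end{equation}
where $|F\setminus H|$ counts edges. So the M\"obius parameters determine the finite marginals, and therefore the distribution, of $G$.

\section{Densities, graph limits and collisions}
\label{sec:dens}

For $F\in\cI_m$ and $H\in\cL_n$, the {\bf homomorphism density} of $F$ in $H$ is
\begin{equation}\label{eq:hom}
\thom(F,H)=n^{-m}\,\bigl|\{f\colon[m]\to[n] \text{ such that } F\subseteq H^f\}\bigr|.
\end{equation}
This is the probability that $F\subseteq H^\varphi$ for a uniformly random map $\varphi\colon[m]\to[n]$. For $m\le n$, the {\bf injective homomorphism density} $\tinj(F,H)$ is the same probability for a uniformly random injection. Both densities depend only on the isomorphism classes of $F$ and $H$, and not on the choice of $m$. Since a uniformly random map has independent values,
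\begin{equation}\label{eq:mult}
\thom(F_1F_2,H)=\thom(F_1,H)\,\thom(F_2,H).
\end{equation}

A {\bf graph limit} is a point $u=(\thom(F,u),\,F\in\cI)$ of $[0,1]^{\cI}$ for which there are graphs $H_n\in\cL_n$ with
\[
\thom(F,u)=\lim_n\thom(F,H_n),\qquad F\in\cI.
\]
We write $\cU_\infty$ for the set of graph limits, with the $\sigma$-field generated by the coordinates. Identity \eqref{eq:mult} passes to the limit, so it also holds with $u$ in place of $H$. We need no other property of $\cU_\infty$.

The next lemma says that a random sample of nodes looks like the first $m$ nodes unless two of its members collide.

\begin{lemma}[{\bf Collision bound}]\label{lem:collision}
Let $G$ be an exchangeable random graph, finite or infinite, with at least $m$ nodes. Let $\varphi$ be a random map from $[m]$ to the nodes, independent of $G$ and with any distribution. Then, for all $A\subseteq\cL_m$,
\[
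\bigl|\PP(G^\varphi\in A)-\PP(G[m]\in A)\bigr|\le\PP(\varphi\text{ is not injective}).
\]
In particular, $|\PP(F\subseteq G^\varphi)-z(F)|\le\PP(\varphi\text{ is not injective})$ for all $F\in\cI_m$.
\end{lemma}

\begin{proof}
By independence, the difference equals $\sum_f\PP(\varphi=f)\{\PP(G^f\in A)-\PP(G[m]\in A)\}$. The term in braces vanishes for injective $f$, by \eqref{eq:exch}, and lies in $[-1,1]$ for all other $f$.
\end{proof}

\section{The two de Finetti theorems}
\label{sec:main}

\subsection{One sample: finite graphs}

\begin{theorem}[{\bf de Finetti's theorem for finite graphs}]\label{thm:finite}
Let $p_n\in\cE_n$ have M\"obius parameters $z$, and let $m\le n<\infty$. Then, for all $F\in\cI_m$,
\begin{equation}\label{eq:finite}
z(F)=\sum_{H\in\cL_n}\tinj(F,H)\,p_n(H)
\qquad\text{and}\qquad
\Bigl|z(F)-\sum_{H\in\cL_n}\thom(F,H)\,p_n(H)\Bigr|\le1-\frac{(n)_m}{n^m},
\end{equation}
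where $(n)_m=n(n-1)\cdots(n-m+1)$.
\end{theorem}

\begin{proof}
Let $G$ have distribution $p_n$. Each sum equals $\PP(F\subseteq G^\varphi)$, where $\varphi\colon[m]\to[n]$ is independent of $G$ and is a uniform injection in the first case and a uniform map in the second. The probability that $\varphi$ is not injective is $0$ and $1-(n)_m/n^m$, respectively. Apply Lemma~\ref{lem:collision}.
\end{proof}

\noindent{\bf Remark.} For $F\in\cI_m$ we have $z(F)=\PP(F\subseteq G[m])$, so \eqref{eq:finite} is equally a statement about the marginal of $p_n$ on $\cL_m$, which is how \citet{LRS} phrase it. Taking a general set $A$ in Lemma~\ref{lem:collision} gives their versions for joint probabilities and total variation distance.

\subsection{Two samples: infinite graphs}

\begin{theorem}[{\bf de Finetti's theorem for infinite graphs}]\label{thm:infinite}
Let $G$ have distribution $p\in\cE_\infty$ and M\"obius parameters $z$.
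\begin{enumerate}
\item[(a)] There is a random element $U$ of $\cU_\infty$ such that, almost surely, $\thom(F,G[n])\to\thom(F,U)$ for all $F\in\cI$. Moreover,
\begin{equation}\label{eq:rep}
z(F)=\lim_n\E\bigl[\thom(F,G[n])\bigr]=\E\bigl[\thom(F,U)\bigr],\qquad F\in\cI.
\end{equation}
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $p$ is extremal in $\cE_\infty$;
\item[(ii)] $p$ is {\bf dissociated}, that is, $z(F_1F_2)=z(F_1)z(F_2)$ for all $F_1,F_2\in\cI$;
\item[(iii)] $U$ is almost surely equal to a deterministic graph limit $u$.
\end{enumerate}
In that case $z(F)=\thom(F,u)=\lim_n\thom(F,G[n])$ almost surely, for all $F\in\cI$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $F\in\cI_m$ and put $T_n=\thom(F,G[n])$. Realize $FF\in\cI_{2m}$ as the union of $F$ and its translate by $m$. For $a,b\ge n$, choose $\varphi(1),\dots,\varphi(m)$ uniformly from $[a]$ and $\varphi(m+1),\dots,\varphi(2m)$ uniformly from $[b]$, independently of each other and of $G$. For fixed $G$, the probability that $FF\subseteq G^\varphi$ is $T_aT_b$. Each of the $\binom{2m}{2}\le2m^2$ pairs of values of $\varphi$ collides with probability at most $1/n$. Lemma~\ref{lem:collision} therefore gives
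\begin{equation}\label{eq:key}
\bigl|\E[T_aT_b]-z(FF)\bigr|\le\frac{2m^2}{n},\qquad a,b\ge n.
\end{equation}
Apply this to each term of $\E[T_aT_a]-2\E[T_aT_b]+\E[T_bT_b]$. The constant $z(FF)$ cancels, leaving
\begin{equation}\label{eq:cauchy}
\E\bigl[(T_a-T_b)^2\bigr]\le\frac{8m^2}{n},\qquad a,b\ge n.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\E\sum_{j\ge1}\bigl|T_{(j+1)^3}-T_{j^3}\bigr|\le3m\sum_{j\ge1}j^{-3/2}<\infty,
\]
so $T_{j^3}$ converges almost surely. By \eqref{eq:hom}, the count $n^mT_n$ is nondecreasing in $n$. Hence
\[
\Bigl(\frac{j}{j+1}\Bigr)^{3m}T_{j^3}\le T_n\le\Bigl(\frac{j+1}{j}\Bigr)^{3m}T_{(j+1)^3},\qquad j^3\le n\le(j+1)^3,
\]
and the whole sequence $T_n$ converges almost surely.

Since $\cI$ is countable, almost surely the limits exist for all $F$ at once. When they do, they form a graph limit by definition, and we call it $U=U(G)$. Otherwise we let $U(G)$ be the limit of the complete graphs. The first equality in \eqref{eq:rep} follows from Theorem~\ref{thm:finite} applied to $G[n]$, and the second from bounded convergence.

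\medskip
(b) The measurable map $G\mapsto U(G)$ does not depend on $p$. It satisfies $U(G^\sigma)=U(G)$ for every finite permutation $\sigma$, because $G^\sigma[n]$ and $G[n]$ are isomorphic for all large $n$. Put $X_F=\thom(F,U)$, so that $\E[X_F]=z(F)$.

(ii)$\Leftrightarrow$(iii). By \eqref{eq:mult} and \eqref{eq:rep},
\[
z(F_1F_2)-z(F_1)z(F_2)=\operatorname{Cov}(X_{F_1},X_{F_2}).
\]
These covariances include the variances, so they all vanish if and only if each of the countably many $X_F$ is almost surely constant.

(iii)$\Rightarrow$(i). Let $p=\lambda p'+(1-\lambda)p''$ with $p',p''\in\cE_\infty$ and $0<\lambda<1$. The event $\{U=u\}$ has probability one under $p$, hence also under $p'$ and $p''$. By \eqref{eq:rep}, both have M\"obius parameters $\thom(\cdot,u)$, so $p'=p''$.

(i)$\Rightarrow$(iii). Suppose some $X_F$ is not almost surely constant. Then the event $B=\{X_F>z(F)\}$ has $0<p(B)<1$. As $B$ is invariant under finite permutations, $p(\cdot\mid B)$ and $p(\cdot\mid B^c)$ are exchangeable, and $p$ is a mixture of them with positive weights. By \eqref{eq:rep}, the M\"obius parameter of $p(\cdot\mid B)$ at $F$ is $\E[X_F\mid B]>z(F)$. Thus $p(\cdot\mid B)\ne p$, and $p$ is not extremal.

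The last assertion is part (a) with $U=u$.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The proof gives a rate. Taking $a=n$ and $b\to\infty$ in \eqref{eq:cauchy} shows that, for every $p\in\cE_\infty$,
\[
\E\bigl[\{\thom(F,G[n])-\thom(F,U)\}^2\bigr]\le 8m^2/n,\qquad F\in\cI_m.
\]
\item \citet{LRS} assert almost sure convergence only for extremal $p$. As part (a) shows, and as is known from \citet{LS12}, it holds for all $p\in\cE_\infty$. What characterizes extremality is that the limit is constant.
\end{enumerate}

The bijection of \citet[Corollary 5.4]{DJ}, which is an input to the proof of \citet{LRS}, played no part above. It can now be recovered as a consequence, together with the uniqueness of the mixing distribution.

\begin{corollary}
The map $p\mapsto z$ is a bijection from the extremal distributions in $\cE_\infty$ onto $\cU_\infty$. For every $p\in\cE_\infty$, all random graph limits $U$ that satisfy \eqref{eq:rep} have the same distribution.
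\end{corollary}

\begin{proof}
The map is injective by \eqref{eq:inversion} and takes values in $\cU_\infty$ by Theorem~\ref{thm:infinite}(b). Let $u$ be the limit of graphs $H_n\in\cL_n$, and let $\varphi_n\colon\N\to[n]$ have independent uniform values. Then $H_n^{\varphi_n}$ is exchangeable with M\"obius parameters $\thom(\cdot,H_n)$. By \eqref{eq:inversion}, its marginal on each $\cL_m$ converges as $n\to\infty$. The limits are exchangeable and consistent, so Kolmogorov's extension theorem gives $p\in\cE_\infty$ with $z=\thom(\cdot,u)$. This $p$ is dissociated by \eqref{eq:mult}, hence extremal.

For the second claim, \eqref{eq:mult} and \eqref{eq:rep} give $\E\prod_{i=1}^r\thom(F_i,U)=z(F_1\cdots F_r)$ for all $F_1,\dots,F_r\in\cI$. Mixed moments determine the joint distribution of bounded random variables.
\end{proof}

\subsection{Connection with earlier proofs}
\label{sec:compare}

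The main work in any proof of Theorem~\ref{thm:infinite} is to produce the random limit $U$. Each earlier route does so with a general theorem that we do not need.

\citet{DJ}, and through them \citet{LRS}, obtain $U$ as a limit in distribution on a compact space. This $U$ is not constructed as a function of $G$. Extremality is therefore handled by first proving a full correspondence between $\cE_\infty$ and the distributions on $\cU_\infty$, and almost sure convergence needs a separate argument. \citet{Lauritzen} obtains a mixture of characters from the Berg--Christensen--Ressel theorem, and then uses compactness to identify the relevant characters with graph limits. \citet{LS12} do construct $U$ from $G$, but they rely on a sampling theorem for the cut distance and on the existence of limiting graphons.

The reverse martingale proof is the nearest to ours. It introduces the decreasing $\sigma$-fields of events invariant under permutations of $[n]$, and identifies $\tinj(F,G[n])$ as a conditional probability with respect to them. It then invokes the reverse martingale convergence theorem, which rests on an upcrossing or maximal inequality. Finally, it needs the collision bound to pass from $\tinj$ to $\thom$. Our proof keeps only this last ingredient. The $\sigma$-fields, the conditional expectations, the injective densities and the convergence theorem with its proof are all replaced by the four displayed formulas in the proof of part (a).

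\section{Conclusions}

The finite and infinite de Finetti theorems for graphs come from the same inequality. The finite theorem says that the mean of $\thom(F,G[n])$ is close to $z(F)$. The same bound for two copies of $F$ says that the mean of $\thom(F,G[a])\,\thom(F,G[b])$ is close to $z(FF)$ whenever $a$ and $b$ are both large, and this forces the densities to converge. The limit has variance $z(FF)-z(F)^2$, which explains why dissociation is exactly the condition for a deterministic limit, and hence for extremality.

\end{document}
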